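# Percolation Determines the Minimax Community Coverage of Conformal Prediction on Inductive Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction (CP) can be localized to groups whose membership is known when a query arrives. The communities of an inductive graph are not such groups, since they depend on edges that arrive later. We determine exactly how much coverage can be guaranteed on them. We consider procedures that rarely alter a base predictor on any community where it is already valid. For arbitrary labels and random node arrival, the minimax coverage of a large sparse community that does not split further is

$$
\inf_{0\le t\le1}\Big\{(1-\alpha)\,\theta(t)+\int_t^1\frac{\theta(p)}{p}\,dp\Big\},
$$

where $1-\alpha$ is the target and $\theta$ is the community's site-percolation function. A variational form of this formula covers communities that do split. One deterministic polynomial-time procedure, LapCP, approaches this value without knowing the graph, the communities or the horizon. It also has a finite-sample guarantee for every node set and every arrival order. On locally tree-like $d$-regular communities, 90% coverage can be guaranteed if and only if $d\ge17$. If the final graph is known in advance, it can always be guaranteed.

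## 1 Introduction

Prediction sets on a graph should be reliable in every part of the graph. Xu, Lu and Giannakis (2026) pursue this goal for inductive streams, in which nodes arrive one at a time. Their method, GLocalCP, bounds a kernel-weighted coverage gap by $O(N^{-1/2})$ on every stream of $N$ queries. Its kernel compares the embeddings that queries have on arrival.

This leaves open whether coverage can be localized in the graph itself. Two distant communities with the same embeddings are pooled by the kernel, so over-coverage in one can hide under-coverage in the other. Adding community indicators to the kernel is impossible, because an early node's community is not yet visible. Later nodes can compensate for early errors, but only after the graph has connected them to those errors.

We show that percolation governs how much can be compensated. Our results are as follows.

- We introduce **LapCP**, which smooths past errors over the current graph. Its pathwise guarantee holds simultaneously for all node sets of the final graph (Theorem 3.1).
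- We find the exact minimax community coverage under random arrival, with a converse for all randomized procedures (Theorem 4.1). This is the main result.
- We evaluate the formula on regular communities. Nominal coverage is possible only above a critical degree, asymptotic to $\pi^2/(6\alpha)$ for small $\alpha$ (Corollary 5.1).

## 2 Problem Formulation and Preliminaries

A *stream* is a sequence of simple graphs $G_1\subseteq\dots\subseteq G_N$, where $G_n$ has node set $[n]$. Nodes are thus named by arrival order. In round $n$, a procedure sees $G_n$, any node features, and a *base set* $\mathcal C_n^0\subseteq\mathcal Y$. The base set may come from any method, such as split CP or GLocalCP. The procedure outputs $\mathcal C_n$ and then observes $y_n$. It is not told $N$. Write

$$
e_n=\mathbb I\{y_n\notin\mathcal C_n\}-\alpha,\qquad \alpha\in(0,1).
$$

**Objectives.** For a nonempty $S\subseteq[N]$, let $\mathrm{Cov}(S)$ be the fraction of its nodes that are covered. Let $\partial S$ be the set of edges of the **final** graph that leave $S$. A *community* is a large connected set with $|\partial S|\ll|S|$. We want $\mathrm{Cov}(S)$ to be at least about $1-\alpha$ on every community, whatever the labels.

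### 2.1 Efficient procedures

Always returning $\mathcal Y$ achieves this, so an efficiency requirement is needed. Fix a stream and a set $B$, and let the labels and base sets be random. The base is *valid on $B$* if

$$
\mathbb P(y_n\notin\mathcal C_n^0\mid\text{rounds }1,\dots,n-1)\le\alpha\qquad\text{for all }n\in B.
$$

Nothing is assumed outside $B$. Node $n$ is *altered* if $\mathcal C_n\ne\mathcal C_n^0$, and $\mathrm{alt}(B)$ counts the altered nodes of $B$.

**Definition 2.1.** A procedure is *$\zeta$-efficient* if there is a constant $C$ such that, for every stream and every connected $B$ on which the base is valid,

$$
\mathbb E\,\mathrm{alt}(B)\le\zeta|B|+C(|\partial B|+1).
$$

This requirement costs no coverage in the transductive setting.

**Proposition 2.2 (Known final graph).** Suppose $G_N$ is given in advance. For every $\zeta>0$ there are a $\zeta$-efficient procedure and a constant $C$ such that, for all streams, labels and connected sets $S$,

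$$
\mathrm{Cov}(S)\ge1-\alpha-\zeta-C\,\frac{|\partial S|+1}{|S|}.
$$

Any shortfall found below is therefore a cost of not knowing the future graph.

**Existing work on graph-based and online CP.** Zargarbashi and Bojchevski (2024) prove marginal coverage for exchangeable node arrivals. Adversarial guarantees are known for groups (Bastani et al., 2022; Ramalingam et al., 2025; Bharti et al., 2026) and for kernel classes, including kernels on evolving graphs (Dwork et al., 2024). In these adversarial results, each group weight must be computable when the prediction is made. Our efficiency criterion is a localized relative of the oracle disagreement that Gui, Barber and Ma (2026) use for marginal coverage.

## 3 LapCP: Online Calibration on the Evolving Graph

### 3.1 Smoothed miscoverage

LapCP has one parameter, an integer $k\ge3$. Let

$$
\mathcal D_n(h)=\sum_{uv\in E(G_n)}(h(u)-h(v))^2 .
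$$

In round $n$, form $x_n=(e_1,\dots,e_{n-1},1-\alpha)$, the error vector that would result from missing the current node. Compute

$$
h_n=\arg\max_{h\in\mathbb R^n,\ h\ge0}\Big\{\langle h,x_n\rangle-\tfrac12\|h\|^2-\tfrac{k^2}{2}\mathcal D_n(h)\Big\}. \tag{1}
$$

This is a strictly concave quadratic program. It is solved afresh on the current graph, so old errors can travel along new edges.

### 3.2 Feedback rule

Call node $n$ *blind* if its component in $G_n$ has fewer than $k$ nodes. Let $\mathrm{bl}(S)$ count the blind nodes of $S$.

> **Algorithm 1: LapCP.** For $n=1,2,\dots$:
>
> 1. Observe $G_n$ and $\mathcal C_n^0$, and solve (1).
> 2. If $n$ is not blind and $h_n(n)>k^{-1/3}$, output $\mathcal Y$. Otherwise output $\mathcal C_n^0$.
> 3. Observe $y_n$ and record $e_n$.

**Theorem 3.1 (Pathwise coverage and efficiency).** On every stream, LapCP has the following properties.

(a) For all labels and all nonempty $S\subseteq[N]$,

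$$
\mathrm{Cov}(S)\ge(1-\alpha)\Big(1-\frac{\mathrm{bl}(S)}{|S|}\Big)-2k^{-1/6}-k^2\,\frac{|\partial S|}{|S|}.
$$

(b) For every $B$ on which the base is valid,

$$
\mathbb E\,\mathrm{alt}(B)\le8k^{-1/6}\sqrt{\log k}\,|B|+4k^3|\partial B| .
$$

Thus LapCP is $\zeta$-efficient for all sufficiently large $k$. The theorem needs no bound on degrees. If each new node attaches to an earlier one, only the first $k-1$ nodes are blind, and every community receives nearly nominal coverage. All proofs are in Appendix B.

## 4 Beyond Pathwise Bounds: Exact Minimax Community Coverage

We now consider random arrival, the protocol of six of the seven benchmarks of Xu et al. (2026). In a sparse graph a constant fraction of nodes is then blind, so Theorem 3.1(a) does not reach $1-\alpha$. The question is how many of the blind errors can be repaid.

Give the nodes of the final graph independent uniform arrival times $T_v\in[0,1]$. Each node arrives with its edges to earlier nodes.

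Let $H_m$ be connected graphs with node sets $S_m$ of size $M=M_m\to\infty$. These describe the community, and we often drop the index $m$. We assume sparsity in the form of uniformly integrable degrees:

$$
\lim_{\Delta\to\infty}\ \sup_m\frac1M\sum_{v:\ \deg v>\Delta}\deg v=0. \tag{2}
$$

Let $H(t)$ be the subgraph of $H$ present at time $t$. It is distributed as site percolation with parameter $t$. Let $W_t^k$ be the set of nodes in components of $H(t)$ of size at least $k$, and put $\theta_{v,k}(t)=\mathbb P(v\in W_t^k)$. Define

$$
\theta_k(t)=\lim_m\frac1M\sum_v\theta_{v,k}(t),\qquad \theta(t)=\lim_{k\to\infty}\theta_k(t).
$$

We assume that the first limit exists for all $k$ and $t$. By Helly's selection theorem, this always holds along a subsequence. The second limit is monotone.

For a map $a$ on $S$, let $\mathrm{cut}(a)$ count the edges $uv$ of $H$ with $a_u\ne a_v$. Set

$$
\psi_{v,k}(t)=(1-\alpha)\,\theta_{v,k}(t)+\int_t^1\frac{\theta_{v,k}(p)}p\,dp,
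$$

$$
c_{k,\delta}(H)=\min_{\substack{a\in[0,1]^S\\ \mathrm{cut}(a)\le\delta M}}\frac1M\sum_v\psi_{v,k}(a_v),
\qquad
c^*=\inf_k\ \sup_{\delta>0}\ \liminf_m c_{k,\delta}(H_m). \tag{3}
$$

**Theorem 4.1 (Minimax community coverage).** For every $\varepsilon>0$, the following hold.

(a) Let $k$ be sufficiently large. Take any final graphs that contain $H_m$ as an induced subgraph with $|\partial S_m|=o(M)$. Then LapCP satisfies

$$
\liminf_m\ \mathbb E\big[\min\mathrm{Cov}(S_m)\big]\ge c^*-\varepsilon .
$$

The minimum is over all labels and base sets, chosen after the arrival order is drawn.

(b) There is $\zeta>0$ such that every $\zeta$-efficient procedure, deterministic or randomized, has

$$
\liminf_m\ \mathbb E\,\mathrm{Cov}(S_m)\le c^*+\varepsilon
$$

for some binary labels on two disjoint copies of $H_m$. These labels may depend on the arrival times, but do not react to the predictions.

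So $c^*$ is the minimax coverage as $\zeta\to0$. The map $a$ in (3) allows different sub-communities to be treated separately, and in two natural cases it can be taken constant.

- The sequence $(H_m)$ is *irreducible* if for each $\varepsilon>0$ there is $\delta>0$ such that, for large $m$, every $U$ with $\varepsilon M\le|U|\le(1-\varepsilon)M$ has more than $\delta M$ boundary edges in $H_m$. Expanders are examples.
- It is *locally transitive* if, for each radius, all but $o(M)$ nodes have the same rooted ball as one fixed infinite vertex-transitive graph. Tori and regular graphs of growing girth are examples.

**Corollary 4.2.** If $(H_m)$ is irreducible or locally transitive, then

$$
c^*=\inf_{0\le t\le1}\Big\{(1-\alpha)\,\theta(t)+\int_t^1\frac{\theta(p)}p\,dp\Big\}. \tag{4}
$$

The formula describes the worst labels. The base is valid on the nodes that lie in large components at time $t$, and it fails on all others. The first term is the coverage contributed by the valid part. The second is the mass of later nodes that join a large component on arrival and can therefore be protected.

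## 5 Evaluation on Regular Communities

**Corollary 5.1 (Critical degree).** Let $H_m$ be $d$-regular with $d\ge3$, and suppose that for each radius all but $o(M)$ balls are trees. Then

$$
c^*=\min\{1-\alpha,\ 1-\beta_d\},\qquad
\beta_d=\sum_{j\ge1}\frac{d}{(j(d-1)+1)(j(d-1)+2)} .
$$

The sequence $\beta_d$ is nonincreasing, and $d\beta_d\to\pi^2/6$.

| Degree $d$ | 3 | 4 | 8 | 16 | 17 |
|---|---|---|---|---|---|
| $\beta_d$ | 0.579 | 0.418 | 0.204 | 0.102 | 0.096 |
| Minimax coverage at target 0.9 | 0.421 | 0.582 | 0.796 | 0.898 | 0.900 |

Below the critical degree, the converse needs only labels that are independent of the arrival order (Appendix B.6).

Long cycles are an extreme case. They have $\theta(t)=0$ for $t<1$, so $c^*=0$. If the same cycle arrives in cyclic order, Theorem 3.1 gives nearly nominal coverage. Random arrival helps marginal coverage but can be very unfavorable for communities.

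## 6 Conclusion

Under random arrival, the coverage that an efficient procedure can guarantee on a sparse community is an explicit percolation quantity, and LapCP approaches it. Our guarantees bound under-coverage only. The minimax result is asymptotic, and the constants in Theorem 3.1 are too large to guide the choice of $k$ in practice. The exact trade-off for a fixed budget $\zeta>0$ remains open.

## References

- M. Ajtai, J. Komlós, E. Szemerédi. Largest random component of a $k$-cube. *Combinatorica*, 1982.
- N. Alon, I. Benjamini, A. Stacey. Percolation on finite graphs and isoperimetric inequalities. *Annals of Probability*, 2004.
- P. Baghershahi, F. Wang, D. Mandal, S. Medya. GRAPHLCP: Structure-aware localized conformal prediction on graphs. arXiv:2605.08074, 2026.
- O. Bastani et al. Practical adversarial multivalid conformal prediction. arXiv:2206.01067, 2022.
- B. Bharti, A. Pal, J. Teneggi, J. Sulam. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026.
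- J. Clarkson. Distribution free prediction sets for node classification. *ICML*, 2023.
- C. Dwork, C. Hays, N. Immorlica, J. C. Perdomo, P. Tankala. From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs. arXiv:2411.17582, 2024.
- I. Gibbs, E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.
- Y. Gui, R. F. Barber, C. Ma. The cost of enforcing long-run coverage: A phase transition in online conformal prediction. arXiv:2611.21542, 2026.
- M. Herbster, M. Pontil, L. Wainer. Online learning over graphs. *ICML*, 2005.
- D. V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 1952.
- A. Smola, R. Kondor. Kernels and regularization on graphs. *COLT*, 2003.
- D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- J. Xu, Q. Lu, G. B. Giannakis. Graph-localized coverage for conformal prediction on inductive graphs. arXiv:2611.04066, 2026.
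- S. H. Zargarbashi, A. Bojchevski. Conformal inductive graph neural networks. *ICLR*, 2024.
- M. Zecchin, O. Simeone. Localized adaptive risk control. *NeurIPS*, 2024.

# Appendix

## A Related Work

**CP on graphs.** Clarkson (2023) weights calibration scores by graph proximity. Baghershahi et al. (2026) relate the boundary term of randomly localized CP to cuts of an observed graph. Neither treats adversarial labels on communities that are determined after the predictions. We know of no earlier minimax result for that problem.

**Sequential feedback.** Coverage feedback originates with Gibbs and Candès (2021). Zecchin and Simeone (2024) and Xu et al. (2026) localize it with fixed kernels. Gui et al. (2026) override a base set whenever a hypothetical miss would violate a marginal constraint, and our rule uses the same look-ahead.

**Techniques.** Laplacian regularization and cut-size bounds are standard in learning on a known graph (Smola and Kondor, 2003; Herbster et al., 2005). Lemma B.1 combines the lattice argument of Topkis (1978) with a backward recursion modeled on Lindley's (1952). Lemma B.2 adapts the sprinkling method of Ajtai et al. (1982) and Alon et al. (2004) to sets of small boundary, without assuming expansion.

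## B Proofs

### B.1 Proof Setup and Auxiliary Results

Throughout, $\ell=k^2$ and $\gamma=k^{-1/6}$, so the threshold in Algorithm 1 is $\gamma^2$. In the setting of Section 4, degrees, neighbors and distances refer to $H$.

We use two consequences of (2). First, for each $\varepsilon\in(0,1)$ there is an integer $\Delta\ge2$ with $\sum_{\deg v>\Delta}(1+\deg v)\le\varepsilon M$ for all $m$. Then $H$ has at most $\Delta M$ edges, and every $Y\subseteq S$ satisfies

$$
\#\{v: v\text{ is in or adjacent to }Y\}\le2\Delta|Y|+\varepsilon M. \tag{5}
$$

Second, for each radius $r$ and each $\varepsilon>0$, there is $b$ such that

$$
\text{all but }\varepsilon M\text{ nodes have at most }b\text{ nodes within distance }r. \tag{6}
$$

Indeed, (5) shows that the neighborhood of a set has arbitrarily small density if the set has small enough density. Apply this $r$ times, starting from the nodes of very large degree.

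The first lemma traces the error on a set back to a growing region in which LapCP protects every non-blind node.

**Lemma B.1 (Nested certificate).** For every run of LapCP and every $S\subseteq[N]$, there are functions $0\le f_1\le\dots\le f_N\le\mathbf 1_S$, with $f_n$ supported on $[n]$, such that:

1. $\sum_{n\in S}e_n\le\sum_nf_n(n)e_n+\gamma|S|+k^2|\partial S|$.
2. Each $\mathcal D_n(f_n)$ is at most $2k^{-11/6}|S|$, and so is
$$
\mathcal B:=\sum_n\ \sum_{u:\ un\in E(G_n)}(f_n(n)-f_n(u))^2 .
$$
3. If $n$ is miscovered and not blind, then $f_n(n)\le\gamma$.

The second lemma shows that a sparse cut of the percolated graph rarely separates nodes that are close in the final graph.

**Lemma B.2 (Separation).** Fix $0<t<t'\le1$, an integer $R\ge1$ and $\varepsilon'>0$. For every sufficiently large $k$, the following holds with probability tending to one as $m\to\infty$. For every node set $A$ of $H(t')$ with at most $k^{-1/2}M$ boundary edges in $H(t')$, at most $\varepsilon'M$ nodes of $W_t^k\setminus A$ lie within distance $R$ of $A\cap W_t^k$.

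### B.2 Proof of the Nested Certificate

For $g\in\mathbb R^n$ define

$$
F_n(g)=\sum_{u\le n}g(u)e_u-\tfrac12\|g\|^2-\tfrac\ell2\mathcal D_n(g),\qquad F_0=0 .
$$

Put $g_{N+1}=\gamma\mathbf 1_S$. For $n=N,\dots,1$, let $g_n$ be the unique maximizer of $F_n$ subject to $0\le g\le g_{n+1}|_{[n]}$. Let $f_n=g_n/\gamma$, extended by zero. These functions are nested as required.

Since $0$ is feasible, $F_n(g_n)\ge0$. Hence $\frac\ell2\mathcal D_n(g_n)\le\gamma|S|$, which gives $\mathcal D_n(f_n)\le2|S|/(\gamma\ell)=2k^{-11/6}|S|$.

Edges are never deleted, so

$$
F_n(g_n)\le F_{n-1}(g_n|_{[n-1]})+g_n(n)e_n-\frac\ell2\sum_{u:\ un\in E(G_n)}(g_n(n)-g_n(u))^2 .
$$

The first term on the right is at most $F_{n-1}(g_{n-1})$, because $g_n|_{[n-1]}$ is feasible at step $n-1$. Summing over $n$,

$$
F_N(g_N)+\frac{\ell\gamma^2}2\mathcal B\le\gamma\sum_nf_n(n)e_n\le\gamma|S| .
$$

As $F_N(g_N)\ge0$, this proves the bound on $\mathcal B$. Part 1 follows from the same display and

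$$
F_N(g_N)\ge F_N(\gamma\mathbf 1_S)=\gamma\sum_{n\in S}e_n-\frac{\gamma^2}2\big(|S|+\ell|\partial S|\big).
$$

For part 3, suppose $n$ is miscovered. Then $e_n=1-\alpha$, so $h_n$ maximizes $F_n$ over all $h\ge0$. Checking one edge at a time shows $\mathcal D_n(g\vee h)+\mathcal D_n(g\wedge h)\le\mathcal D_n(g)+\mathcal D_n(h)$. The other terms of $F_n$ are separable, so

$$
F_n(g_n\wedge h_n)\ge F_n(g_n)+F_n(h_n)-F_n(g_n\vee h_n)\ge F_n(g_n).
$$

The function $g_n\wedge h_n$ is feasible at step $n$, so uniqueness gives $g_n\le h_n$. If $n$ is also not blind, then $h_n(n)\le\gamma^2$, since otherwise LapCP would have output $\mathcal Y$. Hence $f_n(n)\le\gamma$. ∎

### B.3 Proof of Pathwise Coverage and Efficiency

**Part (a).** Covered nodes have $e_n<0$. Lemma B.1(3) therefore gives $\sum_nf_n(n)e_n\le(1-\alpha)\mathrm{bl}(S)+\gamma|S|$. Now use Lemma B.1(1) and the identity $|S|\,\mathrm{Cov}(S)=(1-\alpha)|S|-\sum_{n\in S}e_n$.

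**Part (b).** Let $L_n$ be the Laplacian of $G_n$ and $\Gamma_n=(I+\ell L_n)^{-1}$. Let $X$ be the continuous-time walk with generator $-\ell L_n$, with law $\mathsf P_u$ and expectation $\mathsf E_u$ when started at $u$. Then

$$
\Gamma_n(u,v)=\int_0^\infty e^{-s}\,\mathsf P_u(X_s=v)\,ds .
$$

*Step 1: the diagonal.* Suppose the component of $u$ has at least $k$ nodes. The probability vector $p=\Gamma_n(u,\cdot)$ satisfies $\|p\|^2+\ell\mathcal D_n(p)=p(u)$. At least $k$ nodes $w$ lie within distance $k$ of $u$. By Cauchy–Schwarz along a path, each has $p(w)\ge p(u)-\sqrt{p(u)/k}$. Summing over $k$ of them gives $1\ge kp(u)-\sqrt{kp(u)}$, so

$$
\Gamma_n(u,u)\le3/k. \tag{7}
$$

*Step 2: decomposition.* Fix a non-blind $n\in B$. For $u\in B$ with $u<n$, let $\xi(u)$ be $\mathbb I\{y_u\notin\mathcal C_u^0\}$ minus its conditional mean given the earlier rounds. Put $\xi=0$ elsewhere. LapCP only enlarges sets, so validity gives $x_n\le\xi+\mathbf 1_{B^c}+\mathbf 1_{\{n\}}$.

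Optimality in (1) gives $(I+\ell L_n)h_n=x_n$ on $\{h_n>0\}$. Let $\tau\le\infty$ be the hitting time of $\{h_n=0\}$. By Dynkin's formula,

$$
h_n(n)=\mathsf E_n\int_0^\tau e^{-s}x_n(X_s)\,ds\le(\Gamma_n\mathbf 1_{B^c})(n)+V_n,
$$

where

$$
V_n=\Gamma_n(n,n)+\mathsf E_n\sup_{t\ge0}\int_0^te^{-s}\xi(X_s)\,ds\ \ge0 .
$$

If $n$ is altered, one of $(\Gamma_n\mathbf 1_{B^c})(n)$ and $V_n$ exceeds $\gamma^2/2$.

*Step 3: noise inside $B$.* Fix a trajectory of $X$, and let $\Lambda_u=\int_0^\infty e^{-s}\mathbb I\{X_s=u\}\,ds$. For each fixed $t$, the integral in $V_n$ is a weighted sum of martingale differences. By Hoeffding's lemma, it is sub-Gaussian with variance proxy $\frac14\sum_u\Lambda_u^2$.

Restrict $t$ to the $k$ values with $1-e^{-t}\in\{0,1/k,\dots,(k-1)/k\}$. This lowers the supremum by at most $1/k$. The expectation of the supremum over the labels is therefore at most

$$
\frac1k+\Big(\tfrac12\log k\sum_u\Lambda_u^2\Big)^{1/2}.
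$$

By the Markov property and (7),

$$
\mathsf E_n\sum_u\Lambda_u^2=2\int_0^\infty e^{-2s}\,\mathsf E_n\Gamma_n(X_s,X_s)\,ds\le3/k .
$$

Jensen's inequality gives $\mathbb EV_n\le4/k+\sqrt{3\log k/(2k)}\le4\sqrt{\log k/k}$ for $k\ge3$. Markov's inequality then gives

$$
\mathbb P(V_n>\gamma^2/2)\le8k^{-1/6}\sqrt{\log k}.
$$

*Step 4: influence from outside $B$.* Let

$$
\mathcal E_n=\min_{g\in\mathbb R^n}\big\{\|g-\mathbf 1_{B^c}\|^2+\ell\mathcal D_n(g)\big\},\qquad\mathcal E_0=0 .
$$

The minimizer is $\Gamma_n\mathbf 1_{B^c}$. Restricting it to $[n-1]$ shows that $\mathcal E_n\ge\mathcal E_{n-1}$ always, and that

$$
\mathcal E_n\ge\mathcal E_{n-1}+(\Gamma_n\mathbf 1_{B^c})(n)^2\qquad\text{for }n\in B .
$$

Taking $g=\mathbf 1_{B^c}$ gives $\mathcal E_N\le\ell|\partial B|$. So at most $4\ell\gamma^{-4}|\partial B|\le4k^3|\partial B|$ nodes of $B$ have $(\Gamma_n\mathbf 1_{B^c})(n)>\gamma^2/2$. Blind nodes are never altered, and (b) follows. ∎

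### B.4 Proof of the Separation Lemma

Take $b$ from (6) with radius $2R$ and tolerance $\varepsilon'/2$. Set $\nu=\varepsilon'(t'-t)^R/(2b)$ and $\rho=k^{-1/2}$. Condition on $H(t)$, and write $W=W_t^k$.

If $A$ is as in the lemma, then $Z=A\cap W$ has at most $\rho M$ boundary edges in the subgraph induced on $W$. That subgraph has at most $M/k$ components. Fix a rooted spanning forest of it. The set $Z$ is determined by which roots it contains and which forest edges it cuts. For large $k$, the number of candidates for $Z$ is therefore at most

$$
2^{M/k}\sum_{i\le\rho M}\binom Mi\le e^{\nu M/16}.
$$

This family of candidates depends only on $H(t)$.

Call a candidate *bad* if more than $\varepsilon'M$ nodes of $W\setminus Z$ lie within distance $R$ of $Z$. For a bad $Z$, (6) lets us greedily choose at least $\varepsilon'M/(2b)$ such nodes at pairwise distance greater than $2R$. Their shortest paths to $Z$ are vertex-disjoint.

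These paths are present at time $t'$ independently, each with probability at least $(t'-t)^R$. By the Chernoff bound, more than $\nu M/2$ are present, except with probability $e^{-\nu M/8}$. Each present path contains a boundary edge of every $A$ with $A\cap W=Z$.

Take $k$ large enough that also $\rho\le\nu/2$. By a union bound, with probability at least $1-e^{-\nu M/16}$ no admissible $A$ has a bad trace on $W$. ∎

### B.5 Proof of Achievability

We prove Theorem 4.1(a) with $13\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/3$. Choose constants in the following order.

- Take $\Delta$ as in (5). Put $J=\lceil1/\varepsilon\rceil$, $t_j=j/J$ and $\varepsilon'=\varepsilon/(J\Delta)$.
- Take $k_0$ with $\theta_{k_0}(t_j)-\theta(t_j)\le\varepsilon'$ for all $j$. Put $K=\Delta k_0$.
- Take $b$ from (6) with radius $2k_0$ and tolerance $\varepsilon$.
- Take $\delta>0$ so small that $\liminf_mc_{K,\delta}(H_m)\ge c^*-\varepsilon$ and, for large $M$,
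$$
J^{1+\delta M}\sum_{i\le\delta M}\binom Mi\le e^{\varepsilon^2M/b^2}. \tag{8}
$$
- Put $R=\lceil J\Delta/\delta\rceil$.

Finally let $k\ge k_0$ be large in terms of all these constants. Write $\rho=k^{-1/2}$ and $W_j=W^k_{t_j}$. Every high-probability event below depends only on the arrival times, so the argument applies to all labels and base sets at once.

**Step 1: a growing protected region.** Apply Lemma B.1 to $S$. Let $f^t=f_n$, where $n$ is the number of arrivals by time $t$ and $f_0=0$. For $\lambda\in(0,1)$, define the increasing sets

$$
A_\lambda(t)=\{v:f^t(v)>\lambda\}.
$$

Call $v$ *active* if $v\in A_\lambda(T_v)$, and let $\Sigma(\lambda)$ be the sum of the errors $e_v$ over active nodes. Then $\int_0^1\Sigma(\lambda)\,d\lambda=\sum_nf_n(n)e_n$.

Let $\chi(\lambda)$ be the sum of the following counts:

- the boundary edges of $A_\lambda(t_j)$ in $H(t_j)$, for $j=1,\dots,J$;
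- the edges $uv$ of $H$ with $T_u<T_v$, $u\in A_\lambda(T_v)$ and $v$ inactive.

An edge $uv$ is cut by $\{f>\lambda\}$ for a set of levels of measure $|f(u)-f(v)|$. Lemma B.1(2) and Cauchy–Schwarz thus give

$$
\int_0^1\chi(\lambda)\,d\lambda\le(J+1)\sqrt{2\Delta}\,k^{-11/12}M .
$$

For large $k$, the levels with $\lambda<\gamma$ or $\chi(\lambda)>\rho M$ have total measure at most $2\gamma$. Since $|\Sigma|\le M$, some other level has $\Sigma(\lambda)\ge\int\Sigma-4\gamma M$. Fix it and drop it from the notation. We now have $\chi\le\rho M$, every active non-blind node is covered, and

$$
\sum_{v\in S}e_v\le\Sigma+5\gamma M+k^2|\partial S|. \tag{9}
$$

**Step 2: passing to the final graph.** For $1\le j\le J-1$, put $Z_j=A(t_{j+1})\cap W_j$. These sets increase with $j$. Let $Y_j$ consist of the nodes of $W_j\setminus A(t_{j+1})$ within distance $R$ of $Z_j$. By Lemma B.2, with probability $1-o(1)$ we have $|Y_j|\le\varepsilon'M$ for all $j$.

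For $r\in\{0,\dots,R-1\}$, let $U_j$ be the set of nodes within distance $r$ of $Z_j$. For each $j$, a given edge leaves $U_j$ for at most one value of $r$. We can therefore fix $r$ so that the boundaries of the sets $U_j$ in $H$ have total size at most $J\Delta M/R\le\delta M$.

Let $j(v)$ be the number of these sets that omit $v$. As the sets are nested, $v\in U_i$ if and only if $i>j(v)$. Moreover $\mathrm{cut}(j(\cdot))\le\delta M$.

**Step 3: counting repayments.** An active node $v$ does not belong to $W_{j(v)}$. For $j(v)=0$ this holds because $W_0$ is empty. Otherwise membership would give $v\in Z_{j(v)}\subseteq U_{j(v)}$, a contradiction.

Let $Q_j$ consist of the nodes $v$ that, for some $i$ with $j<i\le J-2$, arrive in $(t_{i+1},t_{i+2}]$ and have a neighbor in $W_i$. Such nodes are not blind and are not in $W_j$.

Suppose $v\in Q_{j(v)}$, with index $i$ and neighbor $u\in W_i$. Then $v\in U_i$, so $u$ is within distance $R$ of $Z_i$. Unless $u\in Y_i$, we have $u\in A(t_{i+1})\subseteq A(T_v)$. In that case $v$ is active unless the edge $uv$ is counted in $\chi$.

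By (5), all but $(3\varepsilon+\rho)M$ of the nodes with $v\in Q_{j(v)}$ are therefore active. The active ones are covered and have $e_v=-\alpha$. Hence

$$
\Sigma\le\sum_v\Big[(1-\alpha)\mathbb I\{v\notin W_{j(v)}\}-\mathbb I\{v\in Q_{j(v)}\}\Big]+(3\varepsilon+\rho)M .
$$

Define

$$
\Phi_v^k(j)=(1-\alpha)\mathbb I\{v\in W_j\}+\mathbb I\{v\in Q_j\}\in[0,1].
$$

Take $k$ large enough that $\rho+5\gamma\le\varepsilon$. Combining with (9) gives

$$
M\,\mathrm{Cov}(S)\ge\sum_v\Phi_v^k(j(v))-4\varepsilon M-k^2|\partial S|. \tag{10}
$$

**Step 4: reducing the scale.** Define $\Phi_v^{k_0}$ in the same way from the sets $W_{t_j}^{k_0}$. It agrees with $\Phi_v^k$ unless $v$ is in or adjacent to $\bigcup_j(W_{t_j}^{k_0}\setminus W_{t_j}^k)$. Since $\theta_k\ge\theta$, this union has expected size at most $(J\varepsilon'+o(1))M$. By (5), replacing $\Phi^k$ by $\Phi^{k_0}$ in (10) costs at most $(3\varepsilon+o(1))M$ in expectation.

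**Step 5: a uniform law of large numbers.** Let $\sigma_v(t)=\theta_{v,K}(t)/t$. This is the probability that $v\in W_t^K$ given that $v$ is present. It is nondecreasing in $t$.

If $\deg v\le\Delta$, deleting $v$ from a component of size at least $K=\Delta k_0$ leaves a piece of size at least $k_0$ adjacent to $v$. For such $v$ and each fixed $j$,

$$
\mathbb E\Phi_v^{k_0}(j)\ge(1-\alpha)\theta_{v,K}(t_j)+\frac1J\sum_{i=j+1}^{J-2}\sigma_v(t_i)\ge\psi_{v,K}(t_j)-2\varepsilon .
$$

Fix a deterministic map $j(\cdot)$. Discard the at most $\varepsilon M$ nodes of degree above $\Delta$, and the at most $\varepsilon M$ nodes whose ball of radius $2k_0$ has more than $b$ nodes. The variable $\Phi_v^{k_0}$ depends only on arrival times within distance $k_0$ of $v$. Changing one arrival time thus changes the remaining sum by at most $b$. By McDiarmid's inequality, except with probability $e^{-2\varepsilon^2M/b^2}$,

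$$
\sum_v\Phi_v^{k_0}(j(v))\ge\sum_v\psi_{v,K}(t_{j(v)})-5\varepsilon M. \tag{11}
$$

A map is determined by its value at the root of a spanning tree of $H$ and its changes along tree edges. So (8) bounds the number of maps with cut at most $\delta M$. With probability $1-o(1)$, inequality (11) holds for all of them, including the random map of Step 2. Its right side is then at least $(c_{K,\delta}(H)-5\varepsilon)M$. Together with (10) and Step 4, this yields

$$
\liminf_m\mathbb E[\min\mathrm{Cov}(S_m)]\ge\liminf_mc_{K,\delta}(H_m)-12\varepsilon\ge c^*-13\varepsilon .\qquad∎
$$

### B.6 Proof of the Converse

We prove Theorem 4.1(b) with $8\varepsilon$ in place of $\varepsilon$. Choose $K$ with $\sup_\delta\liminf_mc_{K,\delta}(H_m)\le c^*+\varepsilon$. Put

$$
J=\lceil1/\varepsilon\rceil,\qquad t_j=j/J,\qquad\omega=\min\{\alpha,1-\alpha\}^K,\qquad\zeta=\varepsilon\omega/J .
$$

Consider a $\zeta$-efficient procedure with constant $C\ge1$. Let $\delta=\varepsilon/C$, and let $a$ attain $c_{K,\delta}(H)$.

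The final graph consists of $H$, on node set $S$, and a second copy on node set $S'$. Features are constant, $\mathcal Y=\{0,1\}$, and every base set is $\{0\}$. Define

$$
B=\{v\in S:v\in W_{a_v}^K\},\qquad D=\{v\in S:v\notin W_{T_v}^K\}.
$$

Given the arrival times, the labels are independent Bernoulli$(\alpha)$ on $B\cup S'$ and equal $1$ on $S\setminus B$. A node with label $1$ is covered only if it is altered. Hence

$$
M\,\mathrm{Cov}(S)\le\#\{v\in B:y_v=0\}+|S\setminus(B\cup D)|+\mathrm{alt}(B)+\mathrm{alt}(D). \tag{12}
$$

A node of $S\setminus(B\cup D)$ has $T_v>a_v$ and $v\in W_{T_v}^K$. This event has probability $\int_{a_v}^1\sigma_v(p)\,dp$, where again $\sigma_v(p)=\theta_{v,K}(p)/p$. So the first two terms of (12) have total expectation at most $Mc_{K,\delta}(H)$.

**Alterations on $B$.** Since $H$ is connected, $a$ has at most $\delta M+1$ level sets. Their boundaries have total size at most $2\delta M$.

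Condition on the arrival times, and take a level set $U$ with value $t$. At time $t$, every present edge leaving $B\cap U=W_t^K\cap U$ also leaves $U$. Consider the stream that agrees with ours until time $t$ and then ends with one extra node, labeled $0$ and adjacent exactly to $B\cap U$.

That node and $B\cap U$ form a connected set on which the base is valid. The procedure makes the same decisions on both streams until time $t$. Therefore

$$
\mathbb E\,\mathrm{alt}(B\cap U)\le\zeta(|U|+1)+C(|\partial U|+1).
$$

Summing over level sets gives $\mathbb E\,\mathrm{alt}(B)\le2\zeta M+C(3\delta M+1)\le5\varepsilon M+C$.

**Alterations on $D$.** Fix $t\in(0,1]$. Call a component at time $t$, in either copy, *small* if it has fewer than $K$ nodes. Let $D_t$ be the union of the small components in $S$. We claim that

$$
\mathbb E\,\mathrm{alt}(D_t)\le\zeta M/\omega+o(M). \tag{13}
$$

The *type* of a small component is its isomorphism class as a graph with node labels in $\{0,1\}$. There are finitely many types.

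Condition on the set of nodes present at time $t$, on the arrival times of all nodes outside small components, and on all labels. The first two items determine $W_s^K$ for every $s$, and hence determine $B$. The labels thus carry no further information about the remaining arrival times, which are independent and uniform on $[0,t]$.

Exchange the arrival times of two small components of the same type along a label-preserving isomorphism. This preserves the conditional law. It also leaves the procedure's input until time $t$ unchanged, since nodes are named by arrival order. So all small components of type $\tau$ have the same conditional expected number $\mu_\tau\le K$ of altered nodes.

Let $N_\tau$ and $N'_\tau$ count the small components of type $\tau$ in $S$ and in $S'$. Let $\bar N_\tau\ge N_\tau$ count the components in $S$ with the same unlabeled shape. Then $\mathbb EN'_\tau\ge\omega\,\mathbb E\bar N_\tau$.

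Resampling one node's arrival time and label changes $\bar N_\tau$ or $N'_\tau$ by at most $1+\deg v$. By (2), the maximum degree is $o(M)$ and the degree sum is $O(M)$. The Efron–Stein inequality shows that both variances are $o(M^2)$. Hence $\mathbb E(N_\tau-N'_\tau/\omega)_+=o(M)$, and

$$
\mathbb E\,\mathrm{alt}(D_t)=\mathbb E\sum_\tau N_\tau\mu_\tau\le\frac1\omega\,\mathbb E\sum_\tau N'_\tau\mu_\tau+o(M)\le\frac1\omega\,\mathbb E\,\mathrm{alt}(S')+o(M).
$$

The set $S'$ is connected and has no boundary, and the base is valid on it for every arrival order. So $\mathbb E\,\mathrm{alt}(S')\le\zeta M+C$, which proves (13).

Finally, by monotonicity of $\sigma_v$, the probability that $v\in D\setminus\bigcup_{j=1}^JD_{t_j}$ is at most

$$
\sum_{j=1}^J\int_{t_{j-1}}^{t_j}\big(\sigma_v(t_j)-\sigma_v(p)\big)\,dp\le\frac1J .
$$

Thus $\mathbb E\,\mathrm{alt}(D)\le M/J+J\zeta M/\omega+o(M)\le2\varepsilon M+o(M)$. Substituting into (12),

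$$
\liminf_m\mathbb E\,\mathrm{Cov}(S_m)\le\liminf_mc_{K,\delta}(H_m)+7\varepsilon\le c^*+8\varepsilon .\qquad∎
$$

Running this argument with $a\equiv0$ and large $K$ gives the upper bound $\int_0^1\theta(p)p^{-1}dp$ on the minimax coverage. In that case $B$ is empty and the labels are independent of the arrival order. Efficiency is then used only on the second copy, under random arrival.

### B.7 Proofs of the Corollaries

*Proof of Corollary 4.2.* Let $\bar\psi_{m,k}=M^{-1}\sum_v\psi_{v,k}$. Constant maps show that $c_{k,\delta}(H_m)\le\min_t\bar\psi_{m,k}(t)$.

In the irreducible case, take $\delta$ corresponding to $\varepsilon$. If $\mathrm{cut}(a)\le\delta M$, each set $\{a\le t\}$ has size below $\varepsilon M$ or above $(1-\varepsilon)M$. So $a$ is constant outside at most $2\varepsilon M$ nodes, and the reverse inequality holds up to $2\varepsilon$. In the locally transitive case, all but $o(M)$ nodes share the same function $\psi_{v,k}$, so it holds up to $o(1)$.

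All the functions involved satisfy $\psi(t')\le\psi(t)+(t-t')$ for $t'\le t$. Their infima are therefore within $1/J$ of their minima on the grid $\{j/J\}$. The pointwise limits in $m$ and $k$ thus commute with the infimum over $t$, which gives (4). ∎

*Proof of Corollary 5.1.* On the $d$-regular tree, let $q(t)$ be the probability that a given branch does not connect its parent to infinity. It is the smallest solution in $[0,1]$ of $q=1-t+tq^{d-1}$. So $q=1$ for $t\le p_c=1/(d-1)$, and $t=1/\sum_{i=0}^{d-2}q^i$ for $t>p_c$. Moreover $\theta(t)=t\sigma(t)$, where $\sigma=1-q^d$.

Let $\psi(t)$ be the expression in braces in (4). It is continuous, and it is constant on $[0,p_c]$. On $(p_c,1)$ we have $\psi'=(1-\alpha)t\sigma'-\alpha\sigma$, and

$$
\frac{t\sigma'}{\sigma}=\frac d{1-q^d}\cdot\frac{\sum_{i=0}^{d-2}q^i}{\sum_{i=1}^{d-2}i\,q^{\,i-d}} .
$$

This expression increases in $q$, so it decreases in $t$. Hence $\psi'$ can change sign only from positive to negative, and $\inf\psi=\min\{\psi(0),\psi(1)\}$.

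Here $\psi(1)=1-\alpha$. By the layer-cake formula and a geometric series,

$$
1-\psi(0)=\int_0^1q(t)^d\,\mathrm dt=d\int_0^1\frac{(1-q)\,q^{d-1}}{1-q^{d-1}}\,\mathrm dq=\beta_d .
$$

Monotonicity of $\beta_d=\int_0^1(1-\sigma)$ follows because the $d$-regular tree is a subtree of the $(d+1)$-regular tree. Dominated convergence in the series gives $d\beta_d\to\sum_jj^{-2}=\pi^2/6$. ∎

### B.8 Proof for a Known Final Graph

*Proof of Proposition 2.2.* Choose an integer $k\ge\max\{2,2/\zeta\}$ with $e^{-\zeta^2k/2}\le\zeta$. Root a spanning tree of each component of $G_N$, and process it from the leaves upward.

Each node receives from each child a bundle of fewer than $k$ nodes, and adds itself as a further bundle. It greedily merges whole bundles into groups of size in $[k,2k)$. It passes the remainder, which has fewer than $k$ nodes, to its parent as one bundle. Fewer than $k$ nodes per component stay ungrouped.

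Each group is connected through the tree edges that its bundles crossed, and these edge sets are disjoint. A set $S$ therefore splits at most $|\partial S|$ groups. If $S$ is connected, all but $2k(|\partial S|+1)$ of its nodes lie in groups contained in $S$.

In a group $Q$, output the base set until the number of misses reaches $(\alpha+\zeta/2)|Q|$, and output $\mathcal Y$ afterwards. Use the base set on ungrouped nodes. Each group then has at most $(\alpha+\zeta)|Q|$ misses. If the base is valid on $Q$, the Azuma–Hoeffding inequality bounds the probability of switching by $e^{-\zeta^2k/2}\le\zeta$. Both claims follow with $C=2k$. ∎
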